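# The discrete strategy improvement algorithm for parity games and feedback vertex sets of directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canavoi, Grädel and Rabinovich showed that the discrete strategy improvement algorithm can need super-polynomially many steps on parity games of small directed pathwidth, DAG-width, Kelly-width and entanglement. We ask whether there is a measure of directed cyclicity from which the algorithm does profit, and show that the feedback vertex number is one.

On parity games with $n$ vertices and feedback vertex number at most $k$, where $k\ge2$, the rules switch-all, switch-best and least-recently-considered stop after $4^k n^{O(\log k)}$ steps. The same holds in expectation for random-edge and switch-half. For switch-all the bound is tight up to the constants in the exponents: for $n\ge400k$ the worst case is $2^{\Theta(k+\log k\cdot\log n)}$ steps. Thus switch-all is polynomial for every fixed $k$, with degree $\Theta(\log k)$, but it is not fixed-parameter tractable in $k$. The degree is also logarithmic in the maximal number of vertex-disjoint cycles.

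## 1 Introduction

Parity games are infinite two-player games on directed graphs, and solving them is equivalent to model checking for the modal $\mu$-calculus. They can be solved in quasi-polynomial time [2], and recent preprints give polynomial algorithms (see [4]). The *discrete strategy improvement algorithm* of Vöge and Jurdziński [13] remains of independent interest as the combinatorial counterpart of policy iteration and of the simplex method.

Most of what is known about its running time is negative. Friedmann [6, 7] proved super-polynomial lower bounds for the standard improvement rules, and Fearnley and Savani [5] proved that predicting the switch-all rule is PSPACE-complete. Canavoi, Grädel and Rabinovich [3] analysed Friedmann's graphs and found most of them structurally simple. Those against switch-all have directed pathwidth and entanglement at most 3, and DAG-width and Kelly-width at most 4. So none of these measures controls the algorithm.

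The analysis in [3] also shows what these graphs do have in abundance. After two vertices and a loop are deleted, the cycles that remain are disjoint, and there is one for each bit of Friedmann's counter. Are so many cycles necessary, or can a few cycles be reused to drive a long computation?

In this paper we answer this question. Let $k\geq 2$ vertices suffice to meet all cycles of a game with $n$ vertices. We prove that the algorithm stops after $4^k n^{O(\log k)}$ steps under every *fair* rule, that is, every rule that cannot ignore an improving edge for long. Hence a switch-all counter with $b$ bits and polynomially many vertices needs $k\ge b/2-O(\log^2b)$, and Friedmann's counter is optimal in this respect up to a factor of about two.

The factor $n^{O(\log k)}$ is not an artefact of the proof. We construct games for switch-all in which every doubling of $k$ raises the degree of the running time by a constant. So cycles can be reused, but only to a logarithmic extent. Finally, we show that among measures with three natural closure properties, switch-all profits exactly from those that bound the feedback vertex number.

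The closest positive results that we know concern games in which no cycle is shared by the two players. A polynomial bound for one-player parity games goes back to Vöge and Jurdziński (see [9]). Mei, Sun and Ye [10] proved a strongly polynomial bound for a single-switch rule on discounted games without shared cycles. Our upper bound only requires the $k$ vertices to meet the shared cycles, so for parity games these classes correspond to $k=0$. Gajarský et al. [8] used the feedback vertex number as a parameter for different, recursive algorithms. Our proof relies on the fact that priorities cannot cancel. For numerical weights, switch-all is exponential already with one player, as Zhong and Ye showed [14].

Two ingredients are borrowed. Comparing two valuations where their difference is largest is a standard device for min-max equations. The gates and lanes of Section 5 adapt Friedmann's simple cycles and deceleration lanes [6].

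## 2 The strategy improvement algorithm

A parity game consists of a directed graph $(V,E)$ without dead ends, a partition $V=V_0\cup V_1$ among the players, and a priority function $\Omega$. Player 0 wins a play if the highest priority that occurs infinitely often is even. As usual for this algorithm, $\Omega$ is injective. A vertex with higher priority is *more relevant*, and we call a vertex even or odd according to its priority. Strategies are positional. We say that $v$ *points to* $\sigma(v)$, and we write $G_\sigma$ for the graph in which Player 0 keeps only the edges of $\sigma$.

Strategies $\sigma$ and $\tau$ of the two players lead from a vertex $v$ into a cycle. The valuation of this play is $(c,P,l)$. The *cycle component* $c$ is the most relevant vertex of the cycle, $P$ is the set of vertices more relevant than $c$ on the path from $v$ to $c$, and $l$ is the length of that path. Valuations are compared lexicographically:

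- Cycle components are ordered by $(-1)^{\Omega(c)}\Omega(c)$.
- Of two sets, the one containing the most relevant vertex of their symmetric difference is better if that vertex is even, and worse if it is odd.
- A greater length is better if $c$ is odd, and worse if $c$ is even.

**Theorem 1** ([13], see also [6]). *For every $\sigma$ there is a counterstrategy that minimises the valuations of all vertices simultaneously and always chooses a successor of least valuation. Let $\Xi_\sigma$ be the resulting valuation. If $\Xi_\sigma(\sigma'(v))\ge\Xi_\sigma(\sigma(v))$ for all $v\in V_0$, then $\Xi_{\sigma'}\ge\Xi_\sigma$ at every vertex.*

An edge $(v,u)$ with $v\in V_0$ is *improving* if $\Xi_\sigma(u)>\Xi_\sigma(\sigma(v))$. A *run* is a sequence $\sigma_0,\sigma_1,\dots$ in which each step satisfies the hypothesis of Theorem 1. It starts from an arbitrary strategy and stops when no edge is improving.

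The step from $\sigma_t$ to $\sigma_{t+1}$ *serves* an edge $(v,u)$ of Player 0 if $\Xi_{\sigma_t}(\sigma_{t+1}(v))\ge\Xi_{\sigma_t}(u)$. In particular, it serves all edges that are not improving. A *round* is a nonempty sequence of consecutive steps that serves every edge of Player 0. A rule is *fair* if, from any point of any run, the expected number of steps until a round is completed or the run stops is bounded by a polynomial in $n=|V|$. The following rules are fair.

- *Switch-all* moves every vertex to a best successor. Each step is a round.
- *Switch-best* [12] moves to a strategy without improving edges in the subgame formed by the edges at least as good as the current ones. Any two consecutive steps form a round.
- *Least-recently-considered* scans the edges cyclically and switches to the next improving one, or scans the vertices and switches to a best successor. Any $n^2$ consecutive steps form a round.
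- *Random-edge* and *switch-half*, with uniform random choices, serve each improving edge with probability at least $1/n^2$ in each step. A round has expected length at most $n^4$.

## 3 Feedback vertex sets and disjoint cycles

The *feedback vertex number* $\operatorname{fvs}(G)$ is the least number of vertices that meet all directed cycles of length at least two. The *cycle packing number* $\nu(G)$ is the greatest number of pairwise vertex-disjoint such cycles. Clearly $\nu(G)\le\operatorname{fvs}(G)$. A cycle of a game is *mixed* if it contains vertices of both players.

**Theorem 2** (Reed, Robertson, Seymour and Thomas [11]). *There is a function $f$ with $\operatorname{fvs}(G)\le f(\nu(G))$ for all directed graphs $G$.*

**Theorem 3** (Friedmann [6, 7]). *For every $b\ge1$ there is a parity game on a graph $\mathcal G_b$ with $10b+4$ vertices on which switch-all, from a suitable initial strategy, takes at least $2^b$ steps.*

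Two properties of $\mathcal G_b$ can be read off its edge table in [3, Figure 1]. The vertices $e_1,\dots,e_b$ meet all cycles except the loop at $x$. After deleting $r$, $s$ and $x$, the only cycles are the $b$ disjoint 2-cycles on $\{d_i,e_i\}$.

Let $I(n,k)$ be the greatest number of steps of switch-all on a parity game with at most $n$ vertices and feedback vertex number at most $k$. Let $\ell(k)=\lceil\log_2(k+1)\rceil$ be the number of binary digits of $k$. Our main result is the following.

**Theorem 4.** *For $k\ge1$ and $n\ge400k$,*
$$\max\Big\{2^k,\ \big\lfloor (n/(49k))^{1/3}\big\rfloor^{\ell(k)}\Big\}\ \le\ I(n,k)\ \le\ 4^k(2n^3)^{\ell(k)+2}.$$
*In particular, $I(n,k)=2^{\Theta(k+\log k\cdot\log n)}$ for $k\ge2$ and $n\ge400k$.*

The upper bound is proved in Section 4 and the lower bound in Section 5.

## 4 The upper bound

Suppose that for some time the valuations do not change on the highest priorities. The game then falls apart into regions on which the algorithm works independently. All regions but one contain at most half of a given feedback vertex set, and by induction they soon become optimal. We shall see that the exit of the remaining region and the feedback vertices inside it determine the valuation on the highest priorities.

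### 4.1 Rooted games

Fix $n$ and order $\mathbb Z^n$ lexicographically. A *rooted game* is a directed graph with at most $n$ vertices and a *root* $r$ that has weight 0 and no outgoing edges. Every other vertex $v$ belongs to a player and has a weight $w(v)$, which is a unit vector or its negative. Each of the first $n-1$ coordinates is used by at most one vertex. Weights of paths and cycles are sums of vertex weights.

A strategy $\sigma$ is *admissible* if in $G_\sigma$ every vertex can reach $r$ and every cycle has positive weight. The *value* $x(v)$ is then the least weight of a path from $v$ to $r$ in $G_\sigma$. We have $x(r)=0$ and
$$x(v)=w(v)+x(\sigma(v))\quad(v\in V_0),\qquad x(v)=w(v)+\min_{(v,u)\in E}x(u)\quad(v\in V_1).\tag{1}$$
An edge $(v,u)$ is *tight* if $x(v)=w(v)+x(u)$. Conversely, if all cycles of $G_\sigma$ are positive and $x$ satisfies (1) with $x(r)=0$, then the tight edges of $G_\sigma$ form no cycle. Hence $\sigma$ is admissible and $x$ is its valuation.

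Improving edges, runs and rounds are defined as before, using $x$. Runs consist of admissible strategies, and we allow them to continue when no edge is improving. We write $x_t$ for the valuation of $\sigma_t$, and we use three simple facts.

- Values never decrease, since $x_t(v)\le w(v)+x_t(u)$ holds on all edges of $G_{\sigma_{t+1}}$.
- If no edge is improving, then $x_t$ satisfies (1) for $\sigma_{t+1}$ as well. So the values stay constant from then on, and no edge becomes improving.
- If the values are constant during a round, then no edge is improving at its end.

A rooted game *converges within $W$ rounds* if every run of $W$ rounds ends without improving edges. For a set $R$ of non-root vertices and a vertex $q\notin R$, the *subgame* $G[R,q]$ is the game induced on $R\cup\{q\}$, with $q$ turned into the root.

### 4.2 Regions

For $0\le p<n$, let $w^p$ and $x^p$ be the projections to the first $p$ coordinates. Projection preserves sums and the order $\le$. Let $H_p$ consist of $r$ and all $v$ with $w^p(v)\neq0$.

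**Lemma 5.** *Consider a run during which $x_t^p$ is a constant function $y$. For $q\in H_p$ define the* region *$R(q)=\{v\notin H_p: y(v)=y(q)\}$. The regions partition $V\setminus H_p$. The run restricts to a run on each $G[R(q),q]$, with values $x_t(v)-x_t(q)$, and rounds restrict to rounds.*

*Proof.* We first show that $y$ is injective on $H_p$. Suppose that $y(q)=y(q')$, where $q\ne q'$ and $q'\neq r$. Shortest paths are simple, so the coordinate of $q'$ is nonzero in $y(q')$. Hence $q'$ lies on a shortest path from $q$, and $q\ne r$. The part of this path from $q'$ on avoids $q$. So the coordinate of $q$ is zero in $y(q')$ and nonzero in $y(q)$, a contradiction.

Along a shortest path from $v\notin H_p$, the function $y$ is constant up to the first vertex $q\in H_p$. Hence $v\in R(q)$, and the path stays in $R(q)$ until it reaches $q$. This holds at every time $t$. So $\sigma_t$ restricts to $G[R(q),q]$, and $x_t-x_t(q)$ satisfies (1) there. Subtracting $x_t(q)$ changes no comparison between vertices. ∎

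**Lemma 6.** *Let $G$ be a rooted game in which a set $Z$ of at most $k$ vertices meets all mixed cycles.*

1. *If $Z=\emptyset$, then $G$ converges within $2n^2$ rounds.*
2. *Suppose that among any subgames $G[R_1,q_1],\dots,G[R_s,q_s]$ with pairwise disjoint sets $R_i$, all but at most one converge within $W\geq1$ rounds. Then $G$ converges within $2^{k+1}n^3W$ rounds.*

*Proof.* Cut a run into *windows* of $W$ rounds, with $W=1$ in case 1. We count the windows during which some value changes, since after any other window no edge is improving.

The *level* of such a window is the largest $p$ for which $x^p_t$ is constant during the window. Its *profile* is this constant function $y$. As the window contains a round, (1) gives
$$y(v)\ge w^p(v)+y(u)\qquad\text{for all edges }(v,u)\text{ with }v\in V_0.\tag{2}$$

In case 2, Lemma 5 gives a vertex $q\in H_p$ such that, at the end of the window, no region other than $R(q)$ contains both ends of an improving edge. We give the window the *label* $(q,Y)$, where $Y=Z\cap R(q)$. In case 1, all windows get the label $(r,\emptyset)$.

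*Claim. Two windows with the same level and the same label have the same profile.*

Let $\sigma,x,y$ be the last strategy, the last valuation and the profile of the earlier window, and let $\sigma',x',y'$ be those of the later one. Suppose that $\Delta=y'-y\ge0$ is not identically zero. Let $S$ be the set on which $\Delta$ is maximal, so that $r\notin S$. Let $\tau$ choose an $x$-tight edge at every vertex of Player 1, and put
$$\varphi(v)=\begin{cases}q&\text{if }v\in Y,\\ \sigma'(v)&\text{if }v\in V_0\setminus Y,\\ \tau(v)&\text{if }v\in V_1\setminus Y.\end{cases}$$
For every $v\ne r$ we have
$$y(v)\ge w^p(v)+y(\varphi(v))\qquad\text{and}\qquad y'(v)\le w^p(v)+y'(\varphi(v)).$$
For $v\in Y$ this holds because $v$ lies in the region of $q$ in both windows. For the other vertices it follows from (1) and (2). Hence $\Delta(\varphi(v))\ge\Delta(v)$. So $\varphi$ maps $S$ into itself, and on $S$ both inequalities are equalities.

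Let $C\subseteq S$ be a cycle of $\varphi$. Summing the equalities gives $w^p(C)=0$. Distinct vertices of $H_p$ use distinct coordinates, so $C$ avoids $H_p$. Since $\varphi$ maps $Y$ to $q\in H_p$, it also avoids $Y$. Thus $C$ is a cycle of $G_{\sigma'}$ on which $y$ is constant, and it lies in a single region of the earlier window.

As $\sigma'$ is admissible, $C$ contains a vertex of Player 1 and has positive weight. By the latter, some $v\in C$ satisfies $x(v)<w(v)+x(\varphi(v))$. This vertex belongs to Player 0, so $C$ is mixed and contains an improving edge of $\sigma$. In case 1 there is no mixed cycle. In case 2 the improving edge forces $C\subseteq R(q)$, so $C$ meets $Z\cap R(q)=Y$. Either way we have a contradiction, which proves the claim.

Now fix a level $p$ and a label. By the claim and monotonicity, $x^p_t$ is constant from the first to the last window with this level and label. During this time, coordinate $p+1$ of each value does not decrease, and each of these windows increases it for some vertex. For a given vertex this coordinate takes at most two values if $p+1<n$, and at most $n$ values if $p+1=n$. Summing over $p$, we get at most $2(n-1)^2<2n^2$ windows per label. There is one label in case 1, and there are at most $2^kn$ in case 2. ∎

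**Lemma 7.** *If $k$ vertices meet all mixed cycles of a rooted game, it converges within $2n^2\,4^k(2n^3)^{\ell(k)}$ rounds. If moreover it has at most $\nu$ disjoint mixed cycles, it converges within $2n^2(2^{k+1}n^3)^{\ell(\nu)}$ rounds.*

*Proof.* We use induction on $k$ and on $\nu$, respectively. The base case is Lemma 6(1). Among disjoint sets $R_i$, all but at most one contain at most $\lfloor k/2\rfloor$ of the $k$ vertices. Likewise, all but at most one contain at most $\lfloor\nu/2\rfloor$ disjoint mixed cycles. Apply Lemma 6(2), using $\ell(\lfloor k/2\rfloor)=\ell(k)-1$ and $2^k4^{\lfloor k/2\rfloor}\le4^k$. ∎

### 4.3 Parity games

**Theorem 8.** *Suppose that $k$ vertices meet all mixed cycles of a parity game with $n$ vertices. Then every run stops within $4^k(2n^3)^{\ell(k)+2}$ rounds. If the game has at most $\nu$ disjoint mixed cycles, every run also stops within $4n^4(2^{k+1}n^3)^{\ell(\nu)}$ rounds.*

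*Proof.* By Theorem 1, at most $n(n-1)$ steps change the cycle component of some vertex. These steps cut the run into at most $n^2$ *epochs*. Fix an epoch and a cycle component $c$ that occurs in it. Let $V_c$ be the set of vertices with cycle component $c$.

We turn $V_c$ into a rooted game with root $c$. The vertices more relevant than $c$ get the first coordinates, in decreasing order of relevance, with sign $+$ if they are even and $-$ if they are odd. The less relevant vertices all get the last coordinate, with sign $+$ if $c$ is odd and $-$ if $c$ is even.

Let $\sigma$ be a strategy of the epoch. Against the counterstrategy of Theorem 1, the play from $v\in V_c$ reaches $c$ within $V_c$. Let $x(v)$ be the weight of this path. Then $x$ orders $V_c$ exactly as $\Xi_\sigma$ does, and it satisfies (1).

Consider a cycle of $G_\sigma$ in $V_c\setminus\{c\}$, with most relevant vertex $c'$. Player 1 can stay on this cycle, so $c'$ is a better cycle component than $c$. Hence either $c'$ is even and more relevant than $c$, or $c$ is odd and more relevant than $c'$. In both cases the cycle has positive weight. So the epoch restricts to a run of the rooted game, and rounds restrict to rounds.

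Let $N$ be either bound of Lemma 7. After $N$ rounds of an epoch, all valuations are constant until the epoch ends. If the epoch contains a further round, then no edge is improving at the end of that round and the run stops. So each epoch contains at most $N+1$ consecutive rounds. Fewer than $n^2$ rounds contain a step between two epochs. Hence the run completes fewer than $n^2(N+2)\le2n^2N$ rounds, which gives both bounds. ∎

## 5 Counterexamples with few cycles

Fix $m\ge2$. We construct *timers* $\mathcal T_0,\mathcal T_1,\dots$ for the switch-all rule. The *head* of $\mathcal T_d$ passes through $m$ *stations* and stays in each for at least $m^d$ steps. It could leave a station at any time, but it is distracted by a counter with $d$ digits, for which it is offered a slightly better switch in every step. Digit $i$ is advanced by a copy of $\mathcal T_{i-1}$, which is restarted whenever a higher digit changes. All stations share these copies, so the number of heads only doubles with $d$.

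### 5.1 Timers

The timer $\mathcal T_d$ has a head $z$ and *inputs* $a_1,\dots,a_m$. For $1\le i\le d$ it contains a copy $\mathcal S_i$ of $\mathcal T_{i-1}$, whose head we call $z_i$. Station $s\in\{1,\dots,m\}$ has the following *gates*:

- the *entry gate* $g^s$, of rank $d+1$;
- gates $g^s_{i,j}$ of rank $i$, for $1\le i\le d$ and $2\le j\le m$;
- *lane gates* $g^s_{0,j}$ of rank 0, for $1\le j\le3d$.

Table 1 lists the vertices outside the copies $\mathcal S_i$. The names in the table always refer to these vertices, and not to their counterparts inside the copies. A cap, test or outlet belongs to the station of its gate $g$, and caps and tests inherit its rank. For entry gates we put $c(g^s)=a_s$.

| Vertex | Exists for | Player | Parity | Successors |
|---|---|---|---|---|
| head $z$ | | 0 | even | all gates |
| input $a_s$ | $1\le s\le m$ | 0 | even | none within $\mathcal T_d$ |
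| gate $g$ | | 1 | even | $z$, $c(g)$, and $\theta(g)$ if it exists |
| cap $c(g)$ | $\operatorname{rank}(g)\le d$ | 0 | even | gates of higher rank in the station of $g$ |
| test $\theta(g)$ | $1\le\operatorname{rank}(g)\le d$ | 1 | even | $z_{\operatorname{rank}(g)}$ |
| decoy $q_i$ | $1\le i\le d$ | 1 | odd | $z$ |
| outlet $o(g,i,j)$ | $1\le i<\operatorname{rank}(g)$, $0\le j\le m$ | 0 | odd | $g$, $q_i$ |

*Table 1: Vertices and edges of $\mathcal T_d$.*

In addition, every Player 0 vertex of $\mathcal S_i$, at any depth of nesting, has edges to all outlets $o(g,i,0)$. The $j$-th input of $\mathcal S_i$ also has edges to all outlets $o(g,i,j)$.

In increasing order of relevance, $\mathcal T_d$ consists of blocks $-1,0,\dots,d$, followed by the inputs. Choices not specified below are arbitrary.

- **Block $-1$** consists of $z$, followed by the gates. Gates of *earlier* stations are more relevant. Within a station, gates of higher rank are more relevant. Within a lane, gates with smaller $j$ are more relevant.
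- **Block 0** consists of the caps of rank 0.
- **Block $i\ge1$** consists, in increasing order, of the caps of rank $i$, the vertices of $\mathcal S_i$ in their own order, the outlets $o(\cdot,i,\cdot)$ together with the tests of rank $i$, and finally $q_i$.

Caps of the same rank and station increase in relevance with $j$. Among the outlets and tests of block $i$, those of *later* stations are more relevant. If $O_j$ denotes the set of outlets $o(\cdot,i,j)$ of station $s$, their order within that station is
$$O_m<\theta(g^s_{i,m})<O_{m-1}<\theta(g^s_{i,m-1})<\dots<O_2<\theta(g^s_{i,2})<O_1<O_0.\tag{3}$$

The game $\mathcal L_{d,m}$ consists of $\mathcal T_d$ and Player 1 vertices $\alpha_0,\dots,\alpha_m$, each with a single edge, which leads to $\alpha_0$. The *sink* $\alpha_0$ is odd and least relevant. The vertices $\alpha_1,\dots,\alpha_m$ are even, increase in relevance, and are more relevant than all of $\mathcal T_d$. Every Player 0 vertex has an edge to $\alpha_0$, and $a_s$ has an edge to $\alpha_s$. Initially, each $a_s$ points to $\alpha_s$ and all other vertices of Player 0 point to $\alpha_0$.

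**Lemma 9.** *The game $\mathcal L_{d,m}$ has at most $49\cdot2^dm^3$ vertices and feedback vertex number at most $2^d$. Throughout any run from the initial strategy, all cycle components are $\alpha_0$.*

*Proof.* There are at most $2(d+1)m^2$ gates, and each accounts for at most $3+d(m+1)\le(d+1)(2m-1)$ vertices. So Table 1 lists at most $4(d+1)^2m^3$ vertices. With $n_d=|\mathcal T_d|$ we get $n_d\le4(d+1)^2m^3+\sum_{i<d}n_i$, and hence
$$n_d\le 2^d\cdot4m^3\sum_{i\ge0}(i+1)^22^{-i}=48\cdot2^dm^3.$$
Counting all nested copies, there are $2^d$ heads.

List the vertices of a timer recursively in this order: tests, the copies $\mathcal S_i$, outlets, decoys, the head, gates and caps by increasing rank with each gate before its cap, and inputs. Append $\alpha_m,\dots,\alpha_0$. Apart from the loop at the sink, the only backward edges lead from a gate to a head or to a test. So the heads meet all other cycles.

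Player 1 forces the play into the sink by moving from every gate $g$ to $c(g)$. Under the initial strategy all heads point to the sink, so the loop is the only cycle. The last statement now follows from Theorem 1. ∎

As in Section 4.3, the run is therefore a run of a rooted game with root $\alpha_0$, in which every other vertex has its own coordinate. Distinct vertices have distinct values, so switch-all meets no ties. A nonzero vector is *led by* the vertex to which its first nonzero coordinate belongs.

### 5.2 The run of a timer

Consider the run of switch-all on one of these games, and a timer $\mathcal T$ in it, possibly a nested one. Let $\beta_0,\dots,\beta_m$ be vertices outside $\mathcal T$. We say that they *drive* $\mathcal T$ during $[t_0,t_1]$ if the following conditions hold.

- **(D1)** Every Player 0 vertex of $\mathcal T$ has an edge to $\beta_0$, and each input $a_s$ has an edge to $\beta_s$. At time $t_0$, each $a_s$ points to $\beta_s$ and all other Player 0 vertices of $\mathcal T$ point to $\beta_0$.
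- **(D2)** The values of the $\beta_j$ are constant during $[t_0,t_1]$. Each $x(\beta_{j+1})-x(\beta_j)$ is positive and led by a vertex more relevant than all of $\mathcal T$.
- **(D3)** Every other edge leaving $\mathcal T$ ends in a vertex whose value is less than $x(\beta_0)$ throughout $[t_0,t_1]$.

Put $\tau_0=1$ and $\tau_i=m\tau_{i-1}+6$.

**Lemma 10.** *Let a copy of $\mathcal T_d$ be driven by $\beta_0,\dots,\beta_m$ during $[t_0,t_1]$. Let $t\in[t_0,t_1]$ and $s=\min\{m,\lceil(t-t_0)/\tau_d\rceil\}$. Then $x_t(z)-x(\beta_s)$ is a sum of weights of vertices of the timer. Moreover, $\sigma_t(z)\ne\sigma_{t-1}(z)$ if $t_0<t\le t_0+m\tau_d$.*

*Proof.* We use induction on $d$ and, for fixed $d$, on $t$. Let $t_0=0$. The case $t=0$ is (D1). Each input $a_s$ points to $\beta_s$ throughout, and any other vertex that points out of the timer points to $\beta_0$.

Write $A\approx_iB$ if $A-B$ is zero or is led by a vertex no more relevant than the top of blocks $-1,\dots,i$. Write $A\ll_iB$ if $A<B$ and $A\not\approx_iB$. The relation $\ll_i$ is preserved when either side is replaced by an $\approx_i$-equivalent vector.

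**The schedule.** We first define the times at which the gates of positive rank *tick*. The entry gate $g^s$ ticks at time $1+(s-1)\tau_d$. Whenever a gate of station $s$ and rank $r$ ticks at time $u$, it causes $g^s_{i,j}$ to tick at time
$$u+3+(j-1)\tau_{i-1}\qquad(1\le i<r,\ 2\le j\le m).$$

Put $\lambda_i=\tau_i-3i-1$, so that $\lambda_0=0$ and $\lambda_i=3+(m-1)\tau_{i-1}+\lambda_{i-1}$. Consider a tick of rank greater than $i$ at time $u$, together with the ticks of rank at most $i$ that it causes directly or indirectly. These occur at distinct times, the last at $u+\lambda_i$, and consecutive ones are at most $3i+1$ apart. This follows by induction on $i$. The gaps before the ticks of rank $i$ are $\tau_{i-1}+3$ or $\tau_{i-1}$, and these exceed $\lambda_{i-1}$ by $3i+1$ or $3i-2$.

In particular, all these ticks precede the next tick of rank greater than $i$. The last tick of station $s$ occurs at time $s\tau_d-3d$.

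For $1\le t\le m\tau_d$, let $\gamma_t$ be the gate that ticks at time $t$, if there is one. Otherwise let $\gamma_t=g^s_{0,j}$, where the latest tick occurred in station $s$ at time $t-j$. By the above, $j\le3d$. For $t>m\tau_d$ put $\gamma_t=\gamma_{m\tau_d}$.

**The invariant.** Fix $t\ge1$, let $s$ be as in the lemma, and write $\gamma=\gamma_t$ and $x=x_t$. For $0\le i\le d$, let $b_i$ be the latest gate of rank greater than $i$ that has ticked by time $t$, and let $u_i$ be the time of that tick. We claim the following, where $1\le i\le d$ in (I3) and (I4).

- **(I1)** The head points to $\gamma$. For $0\le i\le d$, every cap of rank $i$ in station $s$ points to $b_i$.
- **(I2)** $x(g)=w(g)+x(c(g))$ for all $g\in\{\gamma,b_0,\dots,b_d\}$.
- **(I3)** The outlets $o(b_i,i,\cdot)$ point to $b_i$. All other outlets $o(\cdot,i,\cdot)$ have value less than $x(o(b_i,i,0))$.
- **(I4)** If $u_i=t$, then $x(v)\ll_ix(z)$ for all $v\in\mathcal S_i$. If $u_i<t$, then $o(b_i,i,0),\dots,o(b_i,i,m)$ drive $\mathcal S_i$ during $[u_i+1,t]$.

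By (I1) and (I2), the path $z,\gamma,c(\gamma),\dots,g^s,a_s,\beta_s$ is tight. We call it the *main path*. Its gates have increasing ranks, and $b_i$ is its first gate of rank greater than $i$. So the invariant implies the lemma. It also shows that $x(z)-x(b_i)$ is a sum of weights of the head, of gates, and of caps of rank at most $i$. In particular, $x(b_i)<x(z)$ and $x(b_i)\approx_ix(z)$.

Assume the invariant at a time $t<t_1$, and let $\gamma'=\gamma_{t+1}$. We prove it for time $t+1$, and treat time 1 at the end.

**The values of the gates.** Every gate satisfies $x(g)\le w(g)+x(z)$. Call $g$ *open* if equality holds, and *low* if $x(g)\ll_{\operatorname{rank}(g)-1}x(z)$. By (D2), the entry gates of later stations are open. The gates of an earlier station $s'$ are low, because following caps leads from them to $\beta_{s'}$ or $\beta_0$.

Now let $g=g^s_{i,j}$ be a gate off the main path, so that $x(c(g))=w(c(g))+x(b_i)$. Let $j_0$ be the index of the gate of rank $i$ on the main path, and put $j_0=0$ if there is none. If $j<j_0$, then $g$ is low, by the order of the caps. If $j>j_0$, then $x(c(g))>x(z)$, and so a lane gate is open.

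It remains to consider $i\ge1$ and $j>j_0$. Here $g$ has not ticked since time $u_i$. If $u_i=t$, then $g$ is low by (I4) and its test. Otherwise the induction hypothesis applies to $\mathcal S_i$. It shows that, up to weights of vertices of $\mathcal S_i$,
$$x(\theta(g))=x(b_i)+w(\theta(g))+w(o(b_i,i,j^*)),\qquad j^*=\min\{m,\lceil(t-u_i-1)/\tau_{i-1}\rceil\}.$$
We apply (3). If $j>j^*$, the outlet dominates and $g$ is low. If $j\le j^*$, the test dominates, so $x(\theta(g))>x(c(g))>x(z)$ and $g$ is open. The inequality $j\le j^*$ means $t+1\ge u_i+3+(j-1)\tau_{i-1}$, that is, $g$ ticks at time $t+1$.

Thus every gate of the stations $1,\dots,s$ off the main path is open or low. The open ones are the lane gates of station $s$ with $j>j_0$, and the gate of station $s$ that ticks at time $t+1$, if there is one. A gate $g\ne\gamma$ on the main path has $x(g)\ll_{-1}x(z)$. If it comes after $b_i$, then $x(g)\ll_ix(z)$, because the cap of $b_i$ lies between them. Consequently,
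$$x(g)\ll_ix(z)\quad\text{for all gates }g\notin\{b_i,\gamma'\}\text{ of rank greater than }i\text{ in stations }1,\dots,s.\tag{4}$$

**The next strategy.** Open gates are better than $\gamma$, and the other gates of the stations $1,\dots,s$ are not. If $t<m\tau_d$, then $\gamma'$ is open. It is also more relevant than every other gate that is open or lies in a later station. If $t\ge m\tau_d$, no gate is open. In both cases $z$ points to $\gamma'$ at time $t+1$.

A cap of rank $i$ in the station of $\gamma'$ moves to $\gamma'$ if $\operatorname{rank}(\gamma')>i$. Otherwise it stays at $b_i$, by (4). This proves (I1) for time $t+1$.

We have $x(q_i)<x(b_i)$ and $x(q_i)\approx_ix(z)$. So at time $t+1$ the outlets $o(g,i,\cdot)$ point to $g$ if $g\in\{b_i,\gamma'\}$. By (4), they point to $q_i$ for all other $g$ in the stations $1,\dots,s$.

By (I3), any vertex of $\mathcal S_i$ that points out of $\mathcal S_i$ at time $t+1$ points to an outlet $o(b_i,i,\cdot)$. If $u_i=t$, then by (I4) all its Player 0 vertices do so, exactly as (D1) requires.

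**The next values.** Primes refer to time $t+1$. Let $r=\operatorname{rank}(\gamma')$. Then $b_i'=\gamma'$ for $i<r$, and $b'_i=b_i$ for $i\ge r$.

The part of the old main path from its first gate of rank at least $r$ on is still available to Player 1. Values never decrease, so its vertices keep their values, and so does $c(\gamma')$. The test of $\gamma'$, if there is one, remains better than $c(\gamma')$. Since $z$ points to $\gamma'$, we have $x'(z)>x'(\gamma')$. So the minimum at $\gamma'$ is attained at $c(\gamma')$, which proves (I2).

Next suppose that $r\ge2$, and let $b=b_{r-1}$. Then $x'(b)=x(b)\ll_{r-1}x'(z)$. Indeed, the difference is led by $c(\gamma')$ if $r\le d$, and (D2) applies if $r=d+1$.

Let $1\le i<r$. From any vertex of $\mathcal S_i$, Player 1 can leave $\mathcal S_i$, because the sink is reachable. This leads to an outlet of $b_i$, and from there to $b_i$. If $b_i\ne b$, the rank $i'$ of $b_i$ satisfies $i<i'<r$, and Player 1 continues through the test of $b_i$ into $\mathcal S_{i'}$. Repeating this, Player 1 reaches $b$ within blocks $-1,\dots,r-1$. Every gate of rank $1,\dots,r-1$ has a test that leads into one of these copies. Hence
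$$x'(v)\ll_{r-1}x'(z)\quad\text{for }v=b,\text{ for all }v\in\mathcal S_1\cup\dots\cup\mathcal S_{r-1},\text{ and for all gates }v\text{ of rank }1,\dots,r-1.\tag{5}$$
This proves (I4) for $i<r$.

For (I3), the outlets $o(b'_i,i,\cdot)$ point to $b'_i$, and so $x'(z)-x'(o(b_i',i,0))$ is led by $o(b'_i,i,0)$. Let $o=o(g,i,j)$ with $g\ne b'_i$. We show that $x'(o)$ lies further below $x'(z)$.

- If $o$ points to $q_i$ or to $\beta_0$, this follows from the relevance of $q_i$ or from (D2).
- If $o$ points to $g$ and $g$ lies in a later station than $\gamma'$, then $x'(o)\le w(o)+w(g)+x'(z)$. Here $o$ is odd and more relevant than $o(b'_i,i,0)$.
- In the remaining cases $o$ points to $g$, and either $g=b_i$ with $i<r$, or $\gamma'$ is an entry gate and $g$ is another gate of its station. Then (5) applies to $g$.

It remains to prove (I4) for $i\ge r$. The outlets $o(b_i,i,\cdot)$ keep their values. The difference $x(o(b_i,i,j+1))-x(o(b_i,i,j))$ is positive and led by $o(b_i,i,j)$, by (3). This gives (D2) for $\mathcal S_i$. Condition (D3) follows from (I3), since all successors of $\mathcal S_i$ outside the timer have value at most $x(\beta_0)$. We established (D1) at time $u_i+1$ above.

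**Time 1.** At time 0 we have $x(z)=w(z)+x(\beta_0)$, and all entry gates are open. So $g^1$ is better than all other gates, all decoys and $\beta_0$. Hence the head, the caps of station 1 and the outlets of $g^1$ move to $g^1$. This gives (I1) and (I2) at time 1.

At time 0 every outlet is odd and points to $\beta_0$, so it is worse than $\beta_0$. Hence at time 1 the copies $\mathcal S_i$ can only be left towards $\beta_0$. By (D2), statement (5) holds with $r=d+1$ for these copies and for the gates of rank $1,\dots,d$. Now (I3) and (I4) follow as above. ∎

### 5.3 The lower bound

**Theorem 11.** *For all $d\ge0$ and $m\ge2$, the game $\mathcal L_{d,m}$ has at most $49\cdot2^dm^3$ vertices and feedback vertex number at most $2^d$. From its initial strategy, switch-all takes at least $m^{d+1}$ steps.*

*Proof.* The vertices $\alpha_0,\dots,\alpha_m$ drive $\mathcal T_d$ during the whole run, which we may prolong by steps that change nothing. By Lemma 10, the head is switched in each of the first $m\tau_d\ge m^{d+1}$ steps. The other claims are in Lemma 9. ∎

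*Proof of Theorem 4.* The upper bound is Theorem 8, since every step of switch-all is a round. The lower bound $2^k$ follows from Theorem 3. For the other lower bound, apply Theorem 11 with $d=\ell(k)-1$ and $m=\lfloor(n/(49k))^{1/3}\rfloor\ge2$.

For the last statement, note that $m\ge n^{1/6}$ if $n\ge(400k)^2$, and that $\log k\cdot\log n=O(k)$ otherwise. ∎

## 6 Other rules and other measures

Theorem 8 bounds the number of rounds, whatever the rule.

**Corollary 12.** *Every fair rule takes $4^kn^{O(\log k)}$ steps, in expectation if it is randomised, on parity games with $n$ vertices and feedback vertex number at most $k$, where $k\ge2$. This applies to switch-all, switch-best, least-recently-considered, random-edge and switch-half.*

**Remark 13.** Some assumption on the rule is necessary, as a variant of the known single-switch examples (cf. [1]) shows. Take Player 0 vertices $a_i,b_i$ for $1\le i\le h$, with priorities $2i+2$ and $2i+1$. Both have edges to $a_{i+1}$ and $b_{i+1}$, and $a_h,b_h$ lead to a sink of priority 1. If $a_i$ and $b_i$ point to the same vertex, then $a_i$ is better. If both point to their worse successor, then switching first $b_i$ and then $a_i$ reverses their order twice. So every reversal at level $i+1$ can be followed by two at level $i$. This gives an exponentially long run on a graph whose only cycle is a loop.

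By Theorem 2, the second bound of Theorem 8 applies to the cycle packing number. Theorem 11 applies as well, since $\nu(G)\le\operatorname{fvs}(G)$.

**Corollary 14.** *Fix $\nu\ge1$. On parity games with at most $n$ vertices and at most $\nu$ vertex-disjoint cycles of length at least two, the worst-case number of steps of switch-all is $\Omega(n^{\ell(\nu)/3})$ and $O(n^{3\ell(\nu)+4})$. The implied constants depend on $\nu$.*

We return to the question of which measures control the algorithm. Call a measure $\mu$ on directed graphs *robust* if $\mu(G')$ is bounded by a function of $\mu(G)$ in each of the following cases:

1. $G$ contains a subdivision of $G'$.
2. $G'$ arises from $G$ by adding vertices and edges that lie on no cycle of $G'$.
3. $G'$ arises from $G$ by adding one vertex with arbitrary incident edges.

**Corollary 15.** *Let $\mu$ be robust. Switch-all takes polynomially many steps on every class of parity games of bounded $\mu$ if, and only if, every class of graphs of bounded $\mu$ has bounded feedback vertex number.*

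*Proof.* One direction is Theorem 8. For the other, suppose that $\mu$ is bounded on a class of unbounded feedback vertex number. By Theorem 2 and case 1, $\mu$ is bounded on the disjoint unions of 2-cycles. Friedmann's graph $\mathcal G_b$ arises from such a union by one application of case 2 and three applications of case 3. So $\mu$ is bounded on the games of Theorem 3. ∎

Table 2 summarises the bounds for switch-all. Our lower bound is proved for this rule only, and we have not determined the constants in the exponents. We make no claim about the least-entered rule, random-facet or snare memorisation.

| Restriction | Worst-case number of steps |
|---|---|
| directed pathwidth or entanglement at most 3 | $2^{\Omega(n)}$ [3, 6] |
| DAG-width or Kelly-width at most 4 | $2^{\Omega(n)}$ [3, 6] |
| feedback vertex number at most $k$, for $2\le k\le n/400$ | $2^{\Theta(k+\log k\cdot\log n)}$ |
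| cycle packing number at most $\nu$, for fixed $\nu\ge2$ | $n^{\Theta(\log\nu)}$ |

*Table 2: The switch-all rule on parity games with $n$ vertices.*
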